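# APPROXIMATING GAUSSIAN LABEL PROPAGATION ON A LEAF GRAPH CAN REQUIRE QUASI-POLYNOMIALLY MANY LEAVES OF ANY SHAPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision tree with uncertain inputs can learn from unlabeled data by propagating labels between its leaves, and its predictions approach label propagation as the leaves shrink. We determine how many leaves this takes in the worst case for $n$ samples and a Gaussian kernel. Approximating the rows of the similarity matrix to total variation $\varepsilon\in[n^{-1/20},0.9]$ can require $n^{\Omega(\log n/\varepsilon^2)}$ leaves, even if leaves are arbitrary measurable sets. Oblique trees match this bound in every dimension. The same size is necessary and sufficient for one tree to reproduce the predictions for all labelings with polynomial absorption time. For robust (min-cut) leaf assignment with leaves of any shape chosen before the labels, the size needed for ratio $1+\varepsilon$ is $n^{\Theta(1/\varepsilon^2)}$ when $n^{-1/20}\le\varepsilon\le1/8$. This also closes the gap in the exponent left by Chen and Tan for contraction-based cut sparsifiers of quasi-bipartite graphs.

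## 1 INTRODUCTION

When labels are scarce, graph-based semi-supervised learning (SSL) spreads them along a similarity graph with one node per sample. On large data sets it is attractive to work with a smaller graph whose nodes are regions of feature space.

*Semi-Supervised Learning of Tree-Based Models Using Uncertain Interpretation of Data* (Anonymous, n.d.), which we call the source paper, does this with the leaves of a kernel density decision tree (KDDT; Good et al., 2022). Each sample is blurred by a kernel, and leaves that share samples become neighbors. Leaf values come from either a linear system (*smooth* assignment) or a minimum cut (*robust* assignment). Lemma 2 and Theorem 1 of the source paper state that the similarity matrix and the smooth predictions converge to those of label propagation. No rate is given.

One might hope that better growth rules or richer splits would give a good approximation with fewer leaves than samples, or at least with polynomially many. We show that none can in the worst case. For the Gaussian kernel, large $n$, and $n^{-1/20}\le\varepsilon\le1/8$, the worst-case numbers of leaves are as follows.

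| Goal | Leaves | Lower bound holds for | Attained by |
|---|---|---|---|
| Similarity matrix within $\varepsilon$ | $n^{\Theta(\log n/\varepsilon^2)}$ | all partitions | oblique trees |
| Smooth predictions within $\varepsilon$, polynomial absorption time | $n^{\Theta(\log n/\varepsilon^2)}$ | all partitions (many classes); partitions chosen before the labels (two classes) | oblique trees |
| Robust loss within a factor $1+\varepsilon$ | $n^{\Theta(1/\varepsilon^2)}$ | partitions chosen before the labels | measurable partitions |

The absorption time is the largest expected number of steps that the random walk behind label propagation takes to reach a label.

All the lower bounds come from one family of data sets. Each feature carries so little information that $n$ points imitate a continuous distribution in far more than $\log n$ dimensions, yet the leaves must still resolve a constant fraction of those dimensions. For the upper bound on predictions, the difficulty is that the walk incurs an error at every step. We show that the accumulated error depends only logarithmically on the absorption time.

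## 2 RELATED WORK

Label propagation is due to Zhu & Ghahramani (2002) and min-cut SSL to Blum & Chawla (2001). The leaf similarity matrix has the same low-rank form as the anchor graphs of Liu et al. (2010). We know of no earlier superpolynomial lower bound for approximating label propagation with cells of unrestricted shape.

Replacing a noisy input by its leaf is an instance of *channel quantization*. For a fixed number $n$ of inputs, the worst-case loss of mutual information with $N$ cells is $\Theta(N^{-2/(n-1)})$ (Tal, 2017; Kartowsky & Tal, 2019). That criterion does not determine the accuracy of label propagation. Closest to our construction is Proposition 4 of Bhatt et al. (2021), which defeats small quantizers with a product of $p$ weak channels on $2^p$ inputs. We use $2^{o(p)}$ inputs to get a superpolynomial bound. This relies on a version of soft covering (Wyner, 1975; Han & Verdú, 1993) that preserves posteriors as well as the output distribution.

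Robust assignment is related to *vertex sparsification*. Chen & Tan (2024) show that contraction-based cut sparsifiers of quality $1+\varepsilon$ for quasi-bipartite graphs with $k$ terminals have worst-case size between $k^{\tilde\Omega(1/\varepsilon)}$ and $k^{O(1/\varepsilon^2)}f(\varepsilon)$. We raise the lower bound to $k^{\Omega(1/\varepsilon^2)}$. Our upper bound for robust assignment adapts their sampling idea to unlabeled data and many classes.

Our oblique trees describe a distribution by a few samples, as in Althöfer (1994). Their one-step guarantee is a form of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). We add the analysis of the whole absorbed walk and the realization by a single tree.

## 3 METHODS

We follow the notation of the source paper. The data are $x_1,\dots,x_n\in\mathbb R^p$, with labeled indices $\mathbb D_L\neq\emptyset$ and unlabeled indices $\mathbb D_U$. Throughout, $f_i$ is the density of $\mathcal N(x_i,h^2\mathrm{Id})$ and $F=\sum_if_i$. Rescaling the data changes the bandwidth $h$, so all results hold for every $h>0$.

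A *partition* $\mathbb T$ divides $\mathbb R^p$ into finitely many measurable *leaves* $\mathbb L$, and null leaves are ignored. An *oblique tree* is a binary tree whose splits are linear inequalities. With $\mu_{\mathbb L}(x_i)=\int_{\mathbb L}f_i$ and $w_{\mathbb L}=\int_{\mathbb L}F$, the two similarity matrices of the source paper are

$$K(i,j)=\int\frac{f_if_j}{F},\qquad K_{\mathbb T}(i,j)=\sum_{\mathbb L\in\mathbb T}\frac{\mu_{\mathbb L}(x_i)\mu_{\mathbb L}(x_j)}{w_{\mathbb L}}.$$

Both are positive, symmetric and stochastic, so they define random walks. Let $\pi_z(j)=f_j(z)/F(z)$ be the posterior over samples.

- A step of $K$ from $i$ draws $Z\sim f_i$ and then $J\sim\pi_Z$.
- A step of $K_{\mathbb T}$ draws $Z\sim f_i$, redraws $Z'$ with density proportional to $F$ in the leaf of $Z$, and then draws $J\sim\pi_{Z'}$.

Given labels $y_j\in[0,1]$, label propagation returns the vector $u$ with $u=y$ on $\mathbb D_L$ and $u=Ku$ on $\mathbb D_U$. Thus $u(i)$ is the expected first label seen by the walk from $i$. Define $u_{\mathbb T}$ in the same way from $K_{\mathbb T}$. By Lemma 1 of the source paper, whose proof does not use the shape of the leaves, $u_{\mathbb T}(i)$ is the smooth prediction at an unlabeled $x_i$. One-hot labels are handled coordinatewise. The *absorption time* is the maximum, over starting points, of the expected number of $K$-steps needed to reach $\mathbb D_L$.

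We write $\mathrm{TV}$ for total variation distance, $\|\cdot\|_1$ for the sum of absolute entries of a matrix, $\gamma$ for the standard Gaussian measure on $\mathbb R^p$, and $\Phi$ for the standard normal distribution function. The constants $c>0$ and $m_0$ are absolute, and are sufficiently small and sufficiently large respectively.

### 3.1 CONSTRUCTION OF HARD DATA

Fix $0<\rho\le1/2$ and put $\sigma^2=1-\rho^2$. Our data have the form $x_i=\rho a_i$ for $i\in[m]$, with bandwidth $h=\sigma$. Let $I$ be uniform on $[m]$ and $Z\sim f_I$. We also regard $\pi_z$ as a measure on the points $a_i$.

If $a_I$ were exactly standard Gaussian, then $Z$ would be too, and the posterior would be $\nu_z=\mathcal N(\rho z,\sigma^2\mathrm{Id})$. For probability measures $\pi$ and $\nu$, let $d(\pi,\nu)=\sup_H|\pi(H)-\nu(H)|$ over halfspaces $H$. Lemma 1 (proven in Appendix A) says that few points suffice to imitate the Gaussian case.

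**Lemma 1.** *Let $m\ge m_0$, $p\le m^{1/8}$ and $\rho^2p\le\frac14\ln m$, and put $\eta=m^{-1/6}$. There are $a_1,\dots,a_m\in\mathbb R^p$ and a random vector $V\sim\gamma$, generated from $Z$ and independent randomness, such that $P(V\ne Z)\le\eta$ and $E\,d(\pi_Z,\nu_V)\le\eta$.*

We call these $m$ samples the *core*.

### 3.2 SMOOTH LEAF VALUE ASSIGNMENT

Let $m\ge m_0$ and $m^{-1/20}\le\varepsilon\le0.9$. Take the core with

$$p=\left\lfloor\left(\frac{\ln m}{24\varepsilon}\right)^2\right\rfloor,\qquad \rho^2=\frac{6\varepsilon}{\sqrt p}.\tag{1}$$

These values satisfy $\rho\le1/2$ and the hypotheses of Lemma 1. Define

$$S_i=\{j\in[m]\setminus\{i\}:\ \langle a_i,a_j\rangle>\rho^2p/2\}.$$

The inner product $\langle a_I,a_J\rangle$ has standard deviation about $\sqrt p$ and is centered near $\rho^2\langle Z,Z'\rangle$. When $Z'=Z$, this center is $6\varepsilon$ standard deviations above zero. With too few leaves, $Z'$ is almost orthogonal to $Z$ and the shift disappears. Lemma 2 (proven in Appendix B) makes this precise.

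**Lemma 2.** *Let $Z$ and $Z'$ each have density $\frac1m\sum_{i\le m}f_i$. Given $(Z,Z')$, draw $I\sim\pi_Z$ and $J\sim\pi_{Z'}$ independently, using the posteriors over the core.*

1. *If $Z'=Z$, then $P(J\in S_I)>(1+\varepsilon)/2$.*
2. *If $Z$ and $Z'$ are conditionally independent given a variable with at most $\exp(c\ln^2m/\varepsilon^2)$ values, then $P(J\in S_I\cup\{I\})\le(1-\varepsilon)/2$.*

Theorem 1 bounds the speed of convergence of the similarity matrix, however the tree is grown.

**Theorem 1.** *For $m\ge m_0$ and $m^{-1/20}\le\varepsilon\le0.9$, there are $m$ points in dimension $O(\ln^2m/\varepsilon^2)$ such that every partition with $|\mathbb T|\le\exp(c\ln^2m/\varepsilon^2)$ has*

$$\frac1m\sum_i\mathrm{TV}\big(K(i,\cdot),K_{\mathbb T}(i,\cdot)\big)>\varepsilon.$$

*Proof.* Take one step from a uniform core point. Part 1 of Lemma 2 applies to a step of $K$. Part 2 applies to a step of $K_{\mathbb T}$, because $Z$ and $Z'$ are independent and identically distributed given their common leaf. Hence the average of $K(i,S_i)-K_{\mathbb T}(i,S_i)$ exceeds $\varepsilon$. $\square$

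Theorem 2 shows that the error reaches the predictions. In part (a), the tree may depend on the labels. In part (b), there are only two classes and the labeled fraction may be arbitrarily small.

**Theorem 2.** *Let $m\ge m_0$, $m^{-1/20}\le\varepsilon\le0.9$ and $N=\exp(c\ln^2m/\varepsilon^2)$. The following data sets exist in dimension $O(\ln^2m/\varepsilon^2)$.*

*(a) A set of $2m$ points, half of them labeled, with $m$ classes and absorption time 2. For every partition with at most $N$ leaves, the total variation between the smooth prediction and label propagation, averaged over the unlabeled points, exceeds $\varepsilon/5$.*

*(b) For any $n\ge m$, a set of $n$ points such that, for every partition with at most $N$ leaves, some binary labeling of at most $m$ points has absorption time at most $n$ and an unlabeled point $i$ with $u(i)-u_{\mathbb T}(i)>\varepsilon$.*

*Proof.* (a) Take two copies of each core point $x_i$. Give one copy class $i$ and leave the other unlabeled. Let $K$ and $K_{\mathbb T}$ be the matrices of the core. The matrices of the doubled data consist of four blocks equal to $K/2$ and $K_{\mathbb T}/2$ respectively, so the absorption time is 2.

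The matrix of predictions satisfies $Y=\frac12KY+\frac12K$. Thus $Y=(\mathrm{Id}-K/2)^{-1}-\mathrm{Id}$, and likewise for $Y_{\mathbb T}$. It follows that

$$K-K_{\mathbb T}=2(\mathrm{Id}-K/2)(Y-Y_{\mathbb T})(\mathrm{Id}-K_{\mathbb T}/2).$$

Multiplying on either side by a doubly stochastic matrix does not increase $\|\cdot\|_1$. So $\|K-K_{\mathbb T}\|_1\le\frac92\|Y-Y_{\mathbb T}\|_1$, and Theorem 1 gives the claim.

(b) Add $n-m$ copies of a point $b$ to the core. As $b\to\infty$, dominated convergence shows that entries of $K$ within the core tend to their previous values. Entries between copies of $b$, if there are any, tend to $1/(n-m)$. Fix $b$ so that the latter are at least $1/n$ and

$$\frac1m\sum_{i\le m}K(i,S_i)>\frac{1+\varepsilon}2.\tag{2}$$

For each core index $i$, define a labeling as follows. Label $S_i$ by 1, label the rest of the core except $i$ by 0, and label one copy of $b$, if there is one, by 0. Write $u^i$ and $u^i_{\mathbb T}$ for the predictions. Then $u^i(i)\ge K(i,S_i)$.

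Run the $K_{\mathbb T}$-walk from a uniform core point $I$ until it next visits the core, at $J$. This happens almost surely. Let $Z$ be the first noisy input drawn and $Z'$ the last. One step from $i$ to $j$ through $(z,z')$ has density

$$f_i(z)\,q(z,z')\,f_j(z'),\qquad q(z,z')=\sum_{\mathbb L}\frac{\mathbf 1\{z,z'\in\mathbb L\}}{w_{\mathbb L}}.$$

Summing over the intermediate steps, $(I,Z,Z',J)$ has density $\frac1mf_i(z)Q(z,z')f_j(z')$ for some function $Q$. This function depends on $z$ only through its leaf, and reversing paths shows that it is symmetric.

By symmetry, $Z'$ has the same law as $Z$. By the product form, $Z$ and $Z'$ are independent given the leaf of $Z$, and $I,J$ are independent draws from the core posteriors given $(Z,Z')$. Part 2 of Lemma 2 therefore applies. A walk from $i$ that is absorbed at label 1 must have $J\in S_i\cup\{i\}$, so

$$\frac1m\sum_{i\le m}u^i_{\mathbb T}(i)\le\frac{1-\varepsilon}2.\tag{3}$$

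By (2) and (3), some $i$ has $K(i,S_i)-u^i_{\mathbb T}(i)>\varepsilon$. In particular $K(i,S_i)>\varepsilon\ge1/n$. Under this labeling, every unlabeled point is absorbed in one step with probability at least $1/n$, so the absorption time is at most $n$. $\square$

For example, with $m=\lceil\sqrt n\rceil$ and $\varepsilon=0.9$, every partition with at most $n^{(c/4)\ln n}$ leaves has a labeling on which a prediction above $0.9$ is replaced by one below $0.1$.

#### 3.2.1 OBLIQUE TREES ATTAIN THE LOWER BOUND

Call a random countable partition a *$t$-sampler* if each leaf carries $t$ indices, called its tags, with the following property. For every fixed $z$, the tags of the leaf containing $z$ are independent draws from $\pi_z$. Let $\bar K$ be the expected similarity matrix of the partition, and let $\bar u$ be label propagation computed with $\bar K$. Lemma 3 (proven in Appendix C) controls the error of the entire walk.

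**Lemma 3.** *Let $\tau\ge1$ and $\Lambda=\ln(en\tau)$, and consider a $t$-sampler with even $t\ge64\Lambda$. Each row of $\bar K$ is within total variation $2\sqrt{\Lambda/t}$ of the same row of $K$. For every labeling in $[0,1]$ with absorption time at most $\tau$,*

$$\|\bar u-u\|_\infty\le6\sqrt{\Lambda/t},$$

*and the $\bar K$-walk has absorption time at most $n\tau$.*

**Theorem 3.** *For any $n\ge2$ points in any dimension, any $\tau\ge1$ and any $0<\varepsilon<1$, there is an oblique tree, chosen without the labels, with*

$$\ln|\mathbb T|=O\big(\ln^2(n\tau/\varepsilon)/\varepsilon^2\big)$$

*and the following properties. Each row of $K_{\mathbb T}$ is within total variation $\varepsilon$ of the same row of $K$. For every choice of $\mathbb D_L$ with absorption time at most $\tau$ and all labels in $[0,1]$, we have $\|u_{\mathbb T}-u\|_\infty\le\varepsilon$.*

Applying the last statement to indicators of sets of classes gives the same total variation bound for any number of classes.

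*Proof.* Let $t$ be the least even integer with $t\ge144\Lambda/\varepsilon^2$. Set

$$\zeta=\frac{\varepsilon}{8n^2\tau},\quad B=\left\lceil\Big(\frac{4n^4\tau}{\varepsilon}\Big)^2\right\rceil,\quad r=\left\lceil\log_2\frac{2n}\zeta\right\rceil,\quad R=\left\lceil n\ln\frac{2t}\zeta\right\rceil.$$

Split the first feature into $B$ slabs, each of $F$-mass $n/B$. In each slab, run the following procedure with an independent random seed.

1. Scan the samples in random order to find the index $i^*$ maximizing $f_i(z)$, breaking ties by index.
2. Propose uniform $j\in[n]$ and $\theta\in(0,1)$ until $f_j(z)\ge\theta f_{i^*}(z)$, and record $j$ as a tag. Do this $t$ times.

Since $\ln(f_j/f_i)$ is affine, fixing the seeds makes every test a linear inequality in $z$. Step 2 is rejection sampling from $\pi_z$ with acceptance probability at least $1/n$. The resulting infinite tree is therefore a $t$-sampler, and both errors in Lemma 3 are at most $\varepsilon/2$.

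Obtain a finite tree $\mathbb T$ by aborting at the $r$-th change of the running maximum in step 1, or after $R$ consecutive rejections in step 2. A path through step 1 is determined by the positions of the changes. Hence $|\mathbb T|\le Bn^r(R+1)^t$, which gives the stated size.

For fixed $z$, the changes at positions $k=2,\dots,n$ are independent and have probabilities $1/k$. Their number $X$ satisfies $E\,2^X=\prod_{k=2}^n(1+1/k)\le n$. So the probability of aborting is at most $n2^{-r}+te^{-R/n}\le\zeta$.

A leaf contributes nonnegative entries with sum $w_{\mathbb L}$ to the similarity matrix. This has two consequences. First, $\|EK_{\mathbb T}-\bar K\|_1\le2n\zeta$. Second, each entry of $K_{\mathbb T}$ is a sum of $B$ independent variables in $[0,n/B]$, so $E\|K_{\mathbb T}-EK_{\mathbb T}\|_1\le n^3/\sqrt B$. Some choice of seeds therefore gives

$$\|K_{\mathbb T}-\bar K\|_1\le\frac{\varepsilon}{2n\tau}.$$

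This proves the claim about rows. On $\mathbb D_U$ we have $(\mathrm{Id}-\bar K_{UU})(u_{\mathbb T}-\bar u)=(K_{\mathbb T}-\bar K)u_{\mathbb T}$, where $\bar K_{UU}$ is the unlabeled block. The inverse of $\mathrm{Id}-\bar K_{UU}$ is nonnegative, with row sums at most $n\tau$ by Lemma 3. Hence $\|u_{\mathbb T}-\bar u\|_\infty\le\varepsilon/2$. $\square$

### 3.3 ROBUST LEAF VALUE ASSIGNMENT

Here the leaf values $v_{\mathbb L}$ are probability vectors over the classes, and the prediction at $x_i$ is $\boldsymbol p_i=\sum_{\mathbb L}\mu_{\mathbb L}(x_i)v_{\mathbb L}$. The source paper's robustness objective and its min-cut surrogate correspond to the losses

$$\sum_{i\in\mathbb D_L}(1-p_{i,y_i})+\sum_{i\in\mathbb D_U}(1-p_{i,\max})\qquad\text{and}\qquad\sum_{i\in\mathbb D_L}(1-p_{i,y_i})+\sum_{i\in\mathbb D_U}(1-\|\boldsymbol p_i\|^2).$$

For either loss, let $\mathcal L_{\mathbb T}$ be the exact minimum over leaf values, and let $\mathcal L_*$ be the infimum of $\mathcal L_{\mathbb T}$ over all partitions. We ask for one partition that serves every labeling, as when the tree is grown without supervision.

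**Theorem 4.** *The following hold for either loss.*

*(a) Let $n\ge m\ge m_0$ and $m^{-1/20}\le\varepsilon\le1/8$. There are $n$ points such that every partition with $|\mathbb T|\le m^{c/\varepsilon^2}$ has $\mathcal L_{\mathbb T}>(1+\varepsilon)\mathcal L_*$ for some labeling of the first $m$ points by the sign of a single feature.*

*(b) For any $n$ points and $0<\varepsilon\le1$, some partition with $|\mathbb T|\le n^{\lceil128/\varepsilon^2\rceil}$ has $\mathcal L_{\mathbb T}\le(1+\varepsilon)\mathcal L_*$ for every labeled subset and every labeling, with any number of classes.*

*Proof.* (a) Take the core with $\rho=4\varepsilon$ and $p=\lfloor\ln m/(64\varepsilon^2)\rfloor$. Add $n-m$ unlabeled points at $(b,\dots,b)$ for a large $b$. For $k\in[p]$, label the core by $y^k_i=\operatorname{sign}(a_{ik})$, where $\operatorname{sign}(0)=-1$.

Describe a two-class model by the difference $\psi(z)\in[-1,1]$ of the two values in the leaf of $z$. Its loss on the core is $\frac m2(1-E[\psi(Z)y_I^k])$. By Lemma 1, the expectation is within $2\eta$ of $E[\psi(Z)\alpha(V_k)]$, where $\alpha(v)=2\Phi(\rho v/\sigma)-1$.

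The quantity $E[\operatorname{sign}(V_k)\alpha(V_k)]$ is the correlation of the signs of two $\rho$-correlated standard Gaussians. It equals $\frac2\pi\arcsin\rho\ge2.5\varepsilon$. So the stump $\psi(z)=\operatorname{sign}(z_k)$ has core loss at most $\frac m2(1-2.5\varepsilon+4\eta)$. Its loss on the added points vanishes as $b\to\infty$. For large $b$, its total loss is at most

$$\tfrac m2(1-2.5\varepsilon+5\eta).\tag{4}$$

Now let $\psi_k$ be optimal on $\mathbb T$ for the labeling $y^k$. The variables $\alpha(V_k)$ are independent and symmetric, and $|\alpha(v)|\le\rho|v|$. Thus, for each leaf, $\sum_k\psi_k(\mathbb L)\alpha(V_k)$ is sub-Gaussian with variance proxy $\rho^2p$. For small enough $c$ we have $\ln|\mathbb T|\le p/32$, so

$$\sum_kE[\psi_k(Z)\alpha(V_k)]\le E\max_{\mathbb L}\sum_k\psi_k(\mathbb L)\alpha(V_k)\le\rho\sqrt{2p\ln|\mathbb T|}\le\varepsilon p.$$

Some $k$ therefore has $\mathcal L_{\mathbb T}\ge\frac m2(1-\varepsilon-2\eta)$. Since $\eta=o(\varepsilon)$, this exceeds $1+\varepsilon$ times (4).

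(b) Let $t=\lceil128/\varepsilon^2\rceil$, and put $Q_w(z)=\prod_{s\le t}\pi_z(w_s)$ for $w\in[n]^t$. We use the theorem of Dvoretzky et al. (1951): given finitely many densities $f_i$ on $\mathbb R^p$ and finitely many measurable $Q_w\ge0$ summing to one, some partition $(\mathbb L_w)$ satisfies $\int_{\mathbb L_w}f_i=\int Q_wf_i$ for all $i$ and $w$. Take this partition.

Each term of the loss has the form $\min_{c_i}\sum_ap_{i,a}c_i(a)$ for a family of cost vectors $c_i$:

- For a labeled point, $c_i(a)=\mathbf 1\{a\ne y_i\}$.
- For $1-p_{i,\max}$, $c_i(a)=\mathbf 1\{a\ne\theta\}$, where $\theta$ is any class.
- For $1-\|\boldsymbol p_i\|^2$, $c_i(a)=\|e_a-\theta\|^2$, where $\theta$ is any probability vector.

In each case $0\le c_i\le2$ and $c_i(a)+c_i(a')\ge1$ for $a\ne a'$. Also, $c_i$ differs from a constant vector by a vector $s_i$ of Euclidean norm at most 2.

Fix a competing model and its minimizing costs. Let $\bar c_z=\sum_i\pi_z(i)c_i$, with minimum $c_z^*$ attained at $a^*$. The competitor's loss is at least $\int Fc^*_z\,dz$. Assign to $\mathbb L_w$ a class $\hat a$ minimizing $\hat c=\frac1t\sum_sc_{w_s}$. Our loss is at most $\int F\,E[\bar c_z(\hat a)]\,dz$, where $w\sim\pi_z^{\otimes t}$. It suffices to show that $E[\bar c_z(\hat a)]-c_z^*\le\varepsilon c_z^*$.

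The excess $\bar c_z(\hat a)-c_z^*$ is at most $\sqrt2$ times the Euclidean error of the sample mean of the $s_i$. Its expectation is thus at most $\sqrt{8/t}\le\varepsilon/4$, which settles the case $c_z^*\ge1/4$.

If $c_z^*<1/4$, note that $\hat a\ne a^*$ requires $\hat c(a^*)\ge1/2$. Since $\hat c(a^*)$ has variance at most $2c_z^*/t$, Chebyshev's inequality bounds the probability of this by $32c_z^*/t$. The expected excess is at most $64c_z^*/t\le\varepsilon c_z^*$. $\square$

Part (a) has a consequence for graphs. A graph is *quasi-bipartite* if every edge meets a terminal. A *contraction-based cut sparsifier of quality $1+\varepsilon$* merges groups of vertices, keeping terminals distinct, so that the minimum cut for each bipartition of the terminals grows by a factor of at most $1+\varepsilon$.

**Corollary 1.** *For $k\ge m_0$ and $k^{-1/20}\le\varepsilon\le1/8$, there is a weighted quasi-bipartite graph with $k$ terminals for which every such sparsifier has more than $k^{c/\varepsilon^2}$ vertices.*

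*Proof.* Use the data of Theorem 4(a) with $n=m=k$. The terminals are the samples, the other vertices are the orthants $O$ of $\mathbb R^p$, and edge $(i,O)$ has weight $\int_Of_i$. Stumps are constant on orthants, so the minimum cut for each sign labeling is at most (4).

A contraction to $N$ vertices groups the orthants into a partition $\mathbb T$ with at most $N$ leaves. A cut of the contracted graph that separates the two classes gives a leaf assignment whose loss equals the cut weight. If $N\le k^{c/\varepsilon^2}$, then for some sign labeling every such cut exceeds $1+\varepsilon$ times (4). Both classes of that labeling are nonempty because $\mathcal L_{\mathbb T}>0$. $\square$

### 3.4 ENSEMBLES

The error in Theorem 2(b) has the same sign for all small trees on average over the labelings, so averaging trees cannot cancel it.

**Corollary 2.** *Theorem 2(b) remains true if $u_{\mathbb T}$ is replaced by a convex combination of the smooth predictions of any number of partitions with at most $N$ leaves each. Here the partitions and weights are chosen before the labels, and each partition is assigned values using the whole data set.*

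*Proof.* Inequality (3) holds for every partition with the same $m$ labelings, and it is preserved under convex combinations. Compare with (2) as before. $\square$

## 4 CONCLUSIONS

For the Gaussian kernel, we have determined the worst-case size of a leaf graph up to a constant factor in the exponent. At fixed accuracy, smooth assignment can need quasi-polynomially many leaves, while robust assignment needs only polynomially many if their shape is unrestricted.

The smooth lower bound concerns the rule that assigns leaf values. The partition in the proof of Theorem 4(b) with $t=1$ has $n$ leaves and $\mu_{\mathbb L_j}(x_i)=K(i,j)$. Giving leaf $j$ the value $u(j)$ then reproduces label propagation exactly on the unlabeled data, although finding those values means solving the original problem. A polynomial worst-case guarantee must therefore come from a different assignment rule or from assumptions on the data.

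Several limitations remain. The lower bounds are asymptotic, with unoptimized constants, and do not predict performance on typical data. The upper bounds do not cover axis-aligned trees. We also do not know whether the dependence on absorption time in Theorem 3 can be removed.

## REFERENCES

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.

Anonymous. Semi-supervised learning of tree-based models using uncertain interpretation of data. Manuscript, n.d.

A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021. arXiv:1812.03031.

A. Blum and S. Chawla. Learning from labeled and unlabeled data using graph mincuts. *ICML*, 2001.

Y. Chen and Z. Tan. Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs. arXiv:2407.10852, 2024.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.

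J. H. Good, K. Miller, and A. Dubrawski. Kernel density decision trees. *AAAI Spring Symposium on AI Engineering*, 2022.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. *IEEE Trans. Inf. Theory*, 2019.

W. Liu, J. He, and S.-F. Chang. Large graph construction for scalable semi-supervised learning. *ICML*, 2010.

A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

I. Tal. On the construction of polar codes for channels with moderate input alphabet sizes. *IEEE Trans. Inf. Theory*, 2017.

A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

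X. Zhu and Z. Ghahramani. Learning from labeled and unlabeled data with label propagation. Technical report, Carnegie Mellon University, 2002.

## A PROOF OF LEMMA 1

Draw $a_1,\dots,a_m$ independently from $\gamma$. Let $\ell(a,z)$ be the density, relative to $\gamma\otimes\gamma$, of a pair of standard Gaussian vectors with coordinatewise correlation $\rho$. Then $\ell(a_i,\cdot)$ is the density of $f_i$ relative to $\gamma$, and $\ell(\cdot,z)$ is that of $\nu_z$. A Gaussian integral gives

$$\iint\ell^2\,d\gamma\,d\gamma=(1-\rho^2)^{-p}\le e^{2\rho^2p}\le\sqrt m.$$

Counting $\emptyset$ and $\mathbb R^p$ as halfspaces, define

$$\delta(z)=\sup_H\Big|\frac1m\sum_i\ell(a_i,z)\mathbf 1_H(a_i)-\nu_z(H)\Big|.$$

Each summand has mean $\nu_z(H)$. By symmetrization, $E\delta(z)$ is at most $\frac2mE\sup_H|\sum_i\xi_i\ell(a_i,z)\mathbf 1_H(a_i)|$, where the $\xi_i$ are independent random signs.

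Halfspaces cut out at most $(m+1)^{p+1}$ subsets of $m$ points. Given the points, each signed sum is sub-Gaussian with variance proxy $\sum_i\ell(a_i,z)^2$. Hence

$$E\delta(z)\le2\sqrt{\frac{2\ln\big(2(m+1)^{p+1}\big)}m\,E\,\ell(a_1,z)^2}.$$

Integrating and using Jensen's inequality,

$$E\int\delta\,d\gamma=O\big(\sqrt{p\ln m}\;m^{-1/4}\big)=O\big(m^{-3/16}\sqrt{\ln m}\big).$$

For $m\ge m_0$ we can therefore fix points with $\int\delta\,d\gamma\le\eta/3$.

The density of $Z$ relative to $\gamma$ is $s(z)=\frac1m\sum_i\ell(a_i,z)$. We have $|s(z)-1|\le\delta(z)$ and $|s(z)\pi_z(H)-\nu_z(H)|\le\delta(z)$. Together these give $s(z)\,d(\pi_z,\nu_z)\le2\delta(z)$, so $E\,d(\pi_Z,\nu_Z)\le2\eta/3$.

A maximal coupling gives $V\sim\gamma$ with $P(V\ne Z)\le\int|s-1|\,d\gamma\le\eta/3$. Since $d\le1$, it follows that $E\,d(\pi_Z,\nu_V)\le\eta$. $\square$

## B PROOF OF LEMMA 2

Here and in Appendix C we use the Donsker–Varadhan inequality

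$$E_{P'}[\xi]\le\mathrm{KL}(P'\|P)+\ln E_P[e^\xi].\tag{5}$$

All $o(\varepsilon)$ terms are uniform over the allowed range of $\varepsilon$ as $m\to\infty$. By (1), each of $p^{-1/2}$, $\rho^2$ and $\eta$ is $o(\varepsilon)$.

**Passing to Gaussians.** Generate $V$ from $Z$ as in Lemma 1. In part 1, put $V'=V$. In part 2, generate $V'$ from $Z'$ with independent randomness. Given all these variables, draw $X\sim\nu_V$ and $X'\sim\nu_{V'}$ independently.

With either argument fixed, the condition $\langle a,a'\rangle>\rho^2p/2$ defines a halfspace. Replacing one posterior at a time gives

$$\big|P(\langle a_I,a_J\rangle>\rho^2p/2)-P(\langle X,X'\rangle>\rho^2p/2)\big|\le2\eta.$$

Every point lies on a hyperplane, which is a difference of two halfspaces and has $\nu_V$-measure zero. So each atom of $\pi_Z$ has mass at most $2d(\pi_Z,\nu_V)$, and $P(I=J)\le2\eta$. Both probabilities in the lemma therefore equal $P(\langle X,X'\rangle>\rho^2p/2)+o(\varepsilon)$.

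**Normal approximation.** Given $(V,V')$, the products $X_kX'_k$ are independent, with means $\rho^2V_kV'_k$ and third absolute central moments $O(1+|V_k|^3+|V'_k|^3)$. Their total variance is

$$s^2=\sigma^4p+\rho^2\sigma^2(\|V\|^2+\|V'\|^2)\ge p/4.$$

The Berry–Esseen theorem bounds the error in the distribution function by an absolute constant times the sum of these third moments divided by $s^3$. The expectation of this bound is $O(p^{-1/2})$.

For any $x$, the derivative of $\Phi(x/s)$ with respect to $\ln s$ has absolute value at most 1. Moreover, $E|\ln(s^2/p)|\le4E|s^2/p-1|=O(\rho^2)$. So we may replace $s$ by $\sqrt p$. As $\rho^2\sqrt p=6\varepsilon$,

$$P(\langle X,X'\rangle>\rho^2p/2)=E\,\Phi\!\left(6\varepsilon\,\frac{\langle V,V'\rangle}p-3\varepsilon\right)+o(\varepsilon).\tag{6}$$

The function $\Phi$ is $0.4$-Lipschitz. By concavity on $[0,\infty)$ and $\Phi(2.7)>0.996$, we have $\Phi(3\varepsilon)\ge\frac12+0.55\varepsilon$ for $\varepsilon\le0.9$.

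**Part 1.** Since $E\big|\|V\|^2/p-1\big|\le\sqrt{2/p}$, the right side of (6) is $\Phi(3\varepsilon)+o(\varepsilon)$. For $m\ge m_0$, this gives $P(J\in S_I)>(1+\varepsilon)/2$.

**Part 2.** Suppose the conditioning variable has $N$ values. Then $V$ and $V'$ are also conditionally independent given it, so their mutual information is at most $\ln N$. For small enough $c$ and $m\ge m_0$, we have $\ln(2N)\le10^{-4}p$.

For independent standard Gaussian vectors $G$ and $G'$, we have $Ee^{\lambda\langle G,G'\rangle}=(1-\lambda^2)^{-p/2}\le e^{\lambda^2p}$ when $\lambda^2\le1/2$. Applying (5) with $P=\gamma\otimes\gamma$ and $\lambda=0.01$ gives

$$E|\langle V,V'\rangle|\le\frac{\ln(2N)}\lambda+\lambda p\le0.02p.$$

The right side of (6) is thus at most

$$\Phi(-3\varepsilon)+0.048\varepsilon+o(\varepsilon)\le\tfrac12-0.502\varepsilon+o(\varepsilon).$$

For $m\ge m_0$, this gives $P(J\in S_I\cup\{I\})\le(1-\varepsilon)/2$. $\square$

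## C PROOF OF LEMMA 3

Under the probability measure $P$, let $I$ be uniform on $[n]$ and let $Z\sim f_I$. Let $W$ consist of an independent copy of the random partition together with the leaf containing $Z$. A step of $\bar K$ follows the conditional laws of $P$ forward, $I\to Z\to W$, and then backward, $W\to Z'\to J$.

For $v\in[0,1]^n$, let $\pi_zv$ and $\mathrm{Var}_zv$ be its mean and variance under $\pi_z$. Let $\hat v(W)$ be its average over the tags.

**An entropy inequality.** For a nonnegative vector $g$, let $M$ be the finite measure on $(I,Z,W,Z',J)$ obtained by taking one step from the initial measure $g$. Write $M[\cdot]$ for its integral. Put $\phi(x)=x\ln x$, with $\phi(0)=0$, and

$$\mathcal H(g)=\sum_j\phi(g_j)-\sum_j\phi\big((\bar Kg)_j\big).$$

Let $g_1(W)=E[g_I\mid W]$ and $g_2(Z)=E[g_1(W)\mid Z]$, so that $(\bar Kg)_j=E[g_2(Z)\mid I=j]$. Under $M$, the pair $(W,Z')$ has density $ng_1(W)$ relative to the $P$-law of $(W,Z)$. Hence the conditional law of $W$ given $Z'=z$ has density $g_1(W)/g_2(z)$ relative to $P(\cdot\mid Z=z)$. Let $\kappa(z)$ be the corresponding KL divergence. Two applications of Jensen's inequality give

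$$M[\kappa(Z')]=nE\phi(g_1(W))-nE\phi(g_2(Z))\le\mathcal H(g).$$

Suppose $A_1,\dots,A_s\in[0,1]$ are functions of $W$ that are independent and identically distributed under $P(\cdot\mid Z=z)$, with mean $b(z)$ and variance $\beta(z)$. Let $\bar A$ be their average and let $0<\lambda\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\ln E\big[e^{\pm\lambda s(\bar A-b(z))}\mid Z=z\big]\le s\lambda^2\beta(z).$$

Apply (5) for each $z$ and integrate against $M$ to obtain

$$\big|M[\bar A-b(Z')]\big|\le\lambda M[\beta(Z')]+\frac{\mathcal H(g)}{\lambda s}.\tag{7}$$

In the forward direction the tags are draws from $\pi_Z$, so $M[\hat v]=\langle g,Kv\rangle$. Also $M[\pi_{Z'}v]=\langle g,\bar Kv\rangle$. Taking $\bar A=\hat v$ in (7) gives

$$|\langle g,(\bar K-K)v\rangle|\le\lambda M[\mathrm{Var}_{Z'}v]+\frac{\mathcal H(g)}{\lambda t}.\tag{8}$$

**Rows.** For $g=e_i$, the measure $M$ has mass one and $\mathcal H(g)\le\ln n\le\Lambda$. Taking $\lambda=\sqrt{\Lambda/t}$ in (8) and maximizing over $v$ proves the claim about rows.

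**Visit counts.** For every real vector $v$,

$$v^\top\bar Kv=nE\big(E[v_I\mid W]\big)^2\le nE\big(E[v_I\mid Z]\big)^2=v^\top Kv.$$

The matrices of expected visit counts before absorption are $\bar G=(\mathrm{Id}-\bar K_{UU})^{-1}$ and $G=(\mathrm{Id}-K_{UU})^{-1}$. The displayed inequality gives $\bar G\preceq G$ in the positive semidefinite order. Therefore $\bar G_{ij}\le\bar G_{jj}\le G_{jj}\le\tau$. Summing over $j$ bounds the absorption time of $\bar K$ by $n\tau$.

Fix $i\in\mathbb D_U$. Let $g_j=\bar G_{ij}$ on $\mathbb D_U$ and $g_j=0$ on $\mathbb D_L$. Let $\omega$ be the distribution of the labeled point at which the $\bar K$-walk from $i$ is absorbed. Counting arrivals at each point gives

$$\bar Kg=g-e_i+\omega.\tag{9}$$

All terms of $\mathcal H(g)$ at unlabeled points other than $i$ cancel. Since $1\le g_i\le\tau$,

$$\mathcal H(g)=\phi(g_i)-\phi(g_i-1)-\sum_j\phi(\omega_j)\le1+\ln\tau+\ln n=\Lambda.$$

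Because $Ku=u$ on the support of $g$, equation (9) also gives

$$\langle g,(\bar K-K)u\rangle=\langle\omega,u\rangle-u(i)=\bar u(i)-u(i).\tag{10}$$

**Total variance along the walk.** It remains to bound

$$\mathcal V=M[\mathrm{Var}_{Z'}u]=M[u(J)^2]-M[(\pi_{Z'}u)^2].$$

By (9), $M[u(J)^2]\le1+M[u(I)^2]$. On the support of $g$ we have $u(I)=E[\hat u\mid I]$, so $M[u(I)^2]\le M[\hat u^2]$.

Group the tags into $t/2$ pairs, and let $A_k$ be the square of the average of $u$ over the $k$-th pair. Then $\hat u^2\le\bar A$ by convexity. Under $P(\cdot\mid Z=z)$, each $A_k$ has mean $(\pi_zu)^2+\frac12\mathrm{Var}_zu$. Its variance is at most $2\mathrm{Var}_zu$, because squaring is 2-Lipschitz on $[0,1]$. Inequality (7) with $s=t/2$ and $\lambda=1/8$ gives

$$M[\hat u^2]\le M[(\pi_{Z'}u)^2]+\tfrac12\mathcal V+\tfrac14\mathcal V+\frac{16\Lambda}t.$$

Combining these bounds and using $t\ge64\Lambda$, we get $\mathcal V\le1+\frac34\mathcal V+\frac14$. Since $\mathcal V$ is finite, $\mathcal V\le5$.

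Finally, (8) and (10) with $\lambda=\sqrt{\Lambda/t}$ give $|\bar u(i)-u(i)|\le6\sqrt{\Lambda/t}$. $\square$
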